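# A Polynomial Algorithm for $\ell_1$-Contractions of the Cube and Column-Discounted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strict *row* diagonal dominance, the property behind the D-matrix Generalized Linear Complementarity Problems (GLCPs) of Svensson and Vorobyov, turns a complementarity problem into a contraction in the maximum norm. *Column* dominance turns it into a contraction in the $\ell_1$-norm. To our knowledge, no polynomial time algorithm was known for such contractions.

We give one. For every $\ell_1$-nonexpansive map $f:[0,1]^k\to[0,1]^k$, given by an evaluation oracle, our deterministic algorithm finds $x$ with $\|f(x)-x\|_1\le\varepsilon$. It makes $O(k^7\log^3(2k/\varepsilon))$ evaluations and runs in time polynomial in $k$ and $\log(1/\varepsilon)$. The map need not be order preserving or piecewise linear. If it is given by a rational piecewise linear circuit, an exact fixed point is found in polynomial time.

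As an application, nonlinear complementarity problems with strict column dominance, a known dominance margin, and a known slope bound are solvable to any binary precision in polynomial time. Rational GLCPs whose *active* representative submatrices are strictly column dominant with positive diagonal are solvable exactly in polynomial time. These need not be P-matrix GLCPs.

## 1 Introduction

The *Generalized Linear Complementarity Problem* (GLCP) of Cottle and Dantzig [7] is NP-hard in general, and much of its theory is a search for conditions that make it tractable. Svensson and Vorobyov [18] isolated one such condition. Their D-matrices are strictly row diagonally dominant and expressive enough to encode simple stochastic games. They gave a randomized subexponential algorithm for D-matrix GLCPs and asked for richer tractable classes, both inside and outside the P-matrix GLCP.

Row dominance makes the solution a fixed point of a contraction in the maximum norm. That problem was recently shown to be solvable in deterministic subexponential time [11], then in quasipolynomial time [17], and finally in polynomial time by the extremal-prices method of OpenAI; see [15, Theorem 3 and Lemma 4] and the account in [2]. Euclidean contractions are solved by the ellipsoid method [16]. Daskalakis, Farina, and Zhang [9] obtained a polynomial algorithm for the $\ell_p$-norm when $p$ is an even integer.

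We consider the remaining classical norm, $\ell_1$, which corresponds to column dominance. Row dominance describes values, which are averaged. Column dominance describes quantities, which are passed on and never multiplied. Typical examples are flows, and demand for goods that substitute for one another. The switching problem ARRIVAL also reduces to an $\ell_1$-contraction [13].

Two kinds of results were available for $\ell_1$-contractions.

1. Nested binary search [10] and its improvement [5] take time exponential in the dimension.
2. Polynomially many evaluations suffice, as shown by Haslebacher, Lill, Schnider, and Weber [14], following Chen, Li, and Yannakakis [4]. No efficient way to compute their query points is known.

For ARRIVAL, a polynomial algorithm has been claimed by Fan and Kim. We know it only from the description in [20], according to which it exploits the particular piecewise linear functions of that problem.

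In this paper we give a deterministic polynomial algorithm for approximate fixed points of arbitrary $\ell_1$-nonexpansive self-maps of the cube (Theorem 10.2). It has two parts.

The inner part works on a coarse grid with $O(k)$ levels per coordinate. It finds a probability distribution on the vertices of a *single cell* whose average displacement is almost zero. The distribution is changed by mixing in moves along single coordinates. The effect of such a mixture is exactly linear, however nonlinear the map is, so one linear system determines a long step.

The outer part uses the fact that any two such cells must overlap in some coordinate, unless they expose an approximate fixed point. Reweighting refines the grid so that this cannot go on for more than polynomially many rounds.

Several ingredients have a history. Distributions with zero average displacement are the *expected fixed points* of [19], and the algorithm of [9] computes a strengthening of them with polynomial moment conditions. We require confinement to one cell instead. The reweighting is modeled on Clarkson's [6]. Pushing excess above a shrinking threshold recalls excess scaling for network flows [1], and taking monotone steps by inverting K-matrices goes back to Chandrasekaran [3]. We do not use the extremal-prices method.

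**Outline.** Sections 2–4 define column-discounted complementarity problems and reduce them to $\ell_1$-contractions. Sections 5–8 develop and analyze the inner procedure. Sections 9 and 10 prove the overlap property and the main theorem. Section 11 treats inexact oracles, exact solutions, and unknown weights. Section 12 gives applications.

## 2 Complementarity Problems

**Definition 2.1 (Complementarity Problem)**

**Given:** a map $F:\mathbb R^k_+\to\mathbb R^k$.

**Find:** a vector $z$ satisfying
$$z\ge0,\qquad F(z)\ge0,\qquad z_iF_i(z)=0\quad\text{for } i=1,\dots,k.\tag{1}$$

**Definition 2.2 (GLCP)** A *vertical block matrix* $N$ has $k$ columns, and its rows are divided into $k$ nonempty blocks. Let $N^i_j$ be the $j$-th row of block $i$, and let the vector $q$ be divided in the same way. The GLCP $(N,q)$ is problem (1) for
$$F_i(z)=\min_j\,(q^i_j+N^i_jz).\tag{2}$$

**Definition 2.3 (Active Representative)** A choice of one row from every block gives a square *representative submatrix*. Its *region* is the set of $z\ge0$ at which the chosen rows attain all the minima in (2). The representative is *active* if its region has nonempty interior. □

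Recall that $N$ is a *P-matrix* if all principal minors of all its representatives are positive.

**Notational Conventions.** Throughout, $\|\cdot\|$ is the $\ell_1$-norm, $e_i$ is the $i$-th unit vector, $t^+=\max(t,0)$, and $\log$ has base 2. A map $f$ is *nonexpansive* if $\|f(x)-f(y)\|\le\|x-y\|$ for all $x,y$.

Time is measured in bit operations. Unless stated otherwise, oracles return exact rational values, and "polynomial time" includes polynomial dependence on the length of their answers. Accuracy parameters are taken to be powers of $1/2$. □

## 3 Column-Discounted Maps

Let $D$ be either the orthant $\mathbb R^k_+$ or the cube $[0,1]^k$.

**Definition 3.1 (Column-Discounted Map)** A map $F:D\to\mathbb R^k$ is *column dominant* with *margin* $\alpha\ge0$ and *slope bound* $\Lambda>0$ if the following holds. Whenever $h>0$ and $z,\,z+he_i\in D$, the difference $\Delta=F(z+he_i)-F(z)$ satisfies
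$$\alpha h+\sum_{j\ne i}|\Delta_j|\ \le\ \Delta_i\ \le\ \Lambda h.\tag{3}$$
The map is *column-discounted* if $\alpha>0$. □

**Proposition 3.2** *Let $N$ be integral, and suppose every active representative $M$ of $(N,q)$ satisfies $M_{ii}>\sum_{j\ne i}|M_{ji}|$ for all $i$. Then the map (2) is column-discounted with margin $1$, and the largest absolute entry of $N$ is a slope bound.*

**Proof.** The regions are finitely many closed polyhedra covering the orthant. Those with empty interior are nowhere dense, so the active regions alone cover the orthant. Hence the segment from $z$ to $z+he_i$ splits into finitely many pieces, each inside an active region. Inequality (3) holds on each piece, and the triangle inequality gives it for the whole segment. □

**Remark.** If *all* representatives are strictly column dominant with positive diagonal, the problem is a rescaled row dominant one. Indeed, replace the off-diagonal entries by minus their absolute values. The resulting matrix $\bar N$ is a P-matrix, so by [7] some $z\ge0$ satisfies $\bar Nz\ge\mathbf 1$. This $z$ is positive, and scaling the columns of $N$ by it gives strict row dominance.

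The situation changes when the choices in different blocks are coupled. Consider
$$F_i(z)=q_i+\tfrac12z_i+\min(z_1,z_2),\qquad i=1,2.$$
The first two matrices below are its active representatives, and the third is an inactive one:
$$\begin{pmatrix}3/2&0\\1&1/2\end{pmatrix},\qquad\begin{pmatrix}1/2&1\\0&3/2\end{pmatrix},\qquad\begin{pmatrix}1/2&1\\1&1/2\end{pmatrix}.$$
Proposition 3.2 applies. However, no positive column scaling makes both active representatives row dominant, and the third matrix has negative determinant. □

## 4 Column-Discounted Problems are $\ell_1$-Contractions

Let $\Pi$ be the coordinatewise projection onto $D$.

**Theorem 4.1** *If $F$ satisfies (3), then $\varphi(z)=\Pi(z-F(z)/\Lambda)$ satisfies*
$$\|\varphi(z)-\varphi(z')\|\le(1-\alpha/\Lambda)\,\|z-z'\|.$$
*If moreover $D=\mathbb R^k_+$ and $\alpha>0$, then (1) has a unique solution $z^*$. It is the fixed point of $\varphi$, and $\|z^*\|\le\|F(0)\|/\alpha$.*

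**Proof.** For $z'=z+he_i$ with $h>0$, the distance between the images before projection is
$$h-\frac{\Delta_i}{\Lambda}+\sum_{j\ne i}\frac{|\Delta_j|}{\Lambda}\le(1-\alpha/\Lambda)\,h.$$
Projection does not increase distances. For general $z,z'$, change one coordinate at a time and add up the bounds.

On the orthant, $\varphi(z)=z$ is equivalent to (1), so Banach's theorem gives existence and uniqueness. Finally, $\|z^*\|\le\|\varphi(0)\|+(1-\alpha/\Lambda)\|z^*\|$ and $\|\varphi(0)\|\le\|F(0)\|/\Lambda$. □

## 5 Excess, Frames, Mixtures, Moves

In Sections 5–10 we fix an *arbitrary* map $f:[0,1]^k\to[0,1]^k$ and an accuracy $\varepsilon\in(0,1]$. Put
$$\gamma=\frac{\varepsilon}{4k},\qquad n=\left\lceil\frac{96k^2}{\varepsilon^2}\right\rceil,\qquad\delta=\frac kn\le\frac{\gamma\varepsilon}{24}.\tag{4}$$
We evaluate $f$ only on the grid $\Gamma^k$, where $\Gamma=\{0,1/n,\dots,1\}$. Let $g=(1-2\gamma)f$, and call
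$$E(x)=g(x)-x$$
the *excess* at $x$. Since $g$ maps the cube into itself,
$$\|E(x)\|\le k,\qquad x_i=0\Rightarrow E_i(x)\ge0,\qquad x_i=1\Rightarrow E_i(x)\le0.\tag{5}$$

**Stopping Rule.** All evaluations are recorded. The whole algorithm stops as soon as it has evaluated either

1. a point $x$ with $\|f(x)-x\|\le\varepsilon$, or
2. two points $x,y$ with $\|f(x)-f(y)\|>(1+\gamma)\|x-y\|$. □

We have $(1-2\gamma)(1+\gamma)\le1-\gamma$ and $\|f(x)-g(x)\|\le2\gamma k=\varepsilon/2$. Therefore, as long as the algorithm runs, all evaluated points satisfy
$$\|g(x)-g(y)\|\le(1-\gamma)\|x-y\|,\tag{6}$$
$$\|E(x)\|>\varepsilon/2.\tag{7}$$
The statements in Sections 6–9 concern evaluated points and assume that the stopping rule has not fired.

**Definition 5.1 (Frame, Cell)** A *frame* consists of sets $L_1,\dots,L_k\subseteq\Gamma$ of *levels*, with $0,1\in L_i$ and $|L_i|\le8k$. A *cell* is a product $I_1\times\dots\times I_k$ in which each *side* $I_i$ is the closed interval between two consecutive levels of $L_i$. □

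**Definition 5.2 (Mixture)** A *mixture* $X$ assigns positive rational weights $X(x)$ to finitely many evaluated points, which form its *support*. Its *mass* is $\sum_xX(x)$, and its excess is
$$E(X)=\sum_xX(x)E(x).$$
A mixture is *confined* if its support consists of vertices of one cell. It is *balanced* if it is confined, has mass at least $1/2$, and satisfies $\|E(X)\|\le\delta$. □

**Definition 5.3 (Move)** Let $X$ be a nonempty confined mixture, and let $\mu=(i,\sigma)$ with $\sigma\in\{+1,-1\}$.

1. The *rear level* for $\mu$ is the smallest value of $x_i$ on the support if $\sigma=+1$, and the largest if $\sigma=-1$. The *rear weight* is the total weight of the points whose $i$-th coordinate is at the rear level.
2. The move $\mu$ is *possible* if $L_i$ has a level beyond the rear level in direction $\sigma$.
3. For a possible move, $T_\mu X$ is obtained by shifting every point at the rear level to the next level in direction $\sigma$. Other points and other coordinates are unchanged. Weights of coinciding points are added. □

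## 6 Moves Yield K-Matrices

For a possible move $\mu$, put $c^\mu=E(T_\mu X)-E(X)$. We never apply two moves to the same point at once. We mix them instead, and this makes their joint effect linear.

**Lemma 6.1** *Let $X$ be confined, and let $A$ be a set of possible moves in pairwise different coordinates. Let $p_\mu\ge0$ for $\mu\in A$, with $\sum p_\mu\le1$. Then*
$$X'=\Big(1-\sum_{\mu\in A}p_\mu\Big)X+\sum_{\mu\in A}p_\mu T_\mu X\tag{8}$$
*is confined, has the same mass as $X$, and satisfies $E(X')=E(X)+\sum p_\mu c^\mu$. For each $\mu\in A$, the weight at the old rear level is multiplied by $1-p_\mu$, and no weight appears behind that level.*

**Proof.** Only the move $\mu=(i,\sigma)$ affects coordinate $i$. If $X$ occupies two levels in this coordinate, the move transfers weight from one to the other. If $X$ occupies one level, it transfers weight to an adjacent level. In both cases $X'$ occupies at most two consecutive levels. The remaining claims follow directly from (8). □

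**Lemma 6.2** *For every possible move $\mu=(i,\sigma)$,*
$$-\sigma c^\mu_i>\sum_{j\ne i}|c^\mu_j|.$$

**Proof.** Let a point $x$ be shifted to $x'=x+\sigma he_i$, where $h>0$. Write $d=g(x')-g(x)$ and $c=E(x')-E(x)=d-\sigma he_i$. By (6),
$$-\sigma c_i-\sum_{j\ne i}|c_j|=h-\sigma d_i-\sum_{j\ne i}|d_j|\ge h-\|d\|\ge\gamma h>0.$$
The vector $c^\mu$ is a positive combination of such vectors $c$, so the triangle inequality completes the proof. □

The entries $c^\mu_j$ with $j\ne i$ may have either sign. We therefore record positive and negative excess separately, in $2k$ *accounts* $a(j,\rho)\ge0$, where $\rho=\pm1$, subject to
$$E_j(X)=a(j,+1)-a(j,-1).\tag{9}$$
Accounts and moves have the same indices. For a possible move $\mu=(i,\sigma)$, define $m^\mu\in\mathbb R^{2k}$ by
$$m^\mu(i,\sigma)=-\sigma c^\mu_i,\qquad m^\mu(i,-\sigma)=0,\qquad m^\mu(j,\rho)=-(\rho c^\mu_j)^+\quad(j\ne i).$$
Then $m^\mu(j,+1)-m^\mu(j,-1)=-c^\mu_j$ for every $j$. Consequently (9) is preserved if (8) is accompanied by
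$$a'=a-\sum_{\mu\in A}p_\mu m^\mu.\tag{10}$$
By Lemma 6.2, the entries of $m^\mu$ have a positive sum. Thus a move withdraws from its own account and deposits a smaller total amount in the others.

**Theorem 6.3** *For every set $A$ of possible moves, the matrix $M=(m^\mu(\nu))_{\nu,\mu\in A}$ is invertible, and $M^{-1}\ge0$.*

**Proof.** The off-diagonal entries of $M$ are nonpositive and its column sums are positive, so it is a K-matrix. Explicitly, $M=(I-Q)H$, where $H$ is the positive diagonal of $M$ and $Q\ge0$ has column sums less than 1. Hence $M^{-1}=H^{-1}\sum_{t\ge0}Q^t\ge0$. □

## 7 The Balancing Procedure

The procedure takes a frame and returns a balanced mixture. It rounds weights to multiples of $\tau=2^{-b}$, where $b=2\lceil\log(400k^6/\delta)\rceil$. Since $b\le2^{b/2}$,
$$99k^5b\tau\le\frac{\delta}{4k}.\tag{11}$$

Start with weight 1 at the origin and with the *threshold* $\theta=1/4$. While $4k\theta>\delta$, run one *phase* and then multiply $\theta$ by $1-1/(4k)$. Return the final mixture.

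A phase begins by setting $a(j,\rho)=(\rho E_j(X))^+$. An account is *loaded* if it holds at least $\theta$. The phase repeats the following *step*.

1. **Test.** End the phase if both accounts of some coordinate are loaded, or if the total of all accounts is at most $3k\theta$.

2. **Solve.** Let $A$ be the set of loaded accounts, and let $M$ be the matrix of Theorem 6.3. Compute
$$y=M^{-1}(a_A-\theta\mathbf 1),\qquad p=\frac{y}{\max(1,\|y\|)}.$$
Call the step *full* if $\|y\|\ge1$, and *short* otherwise.

3. **Push.** Form $X'$ and $a'$ by (8) and (10).

4. **Compress.** Choose nonnegative weights $w(x)$ on at most $2k+1$ points of the support of $X'$, so that
$$\sum w(x),\qquad\sum w(x)\,x,\qquad\sum w(x)E(x)$$
have the same values as for $X'$. A basic feasible solution of these $2k+1$ equations will do. Round the weights down to multiples of $\tau$ and discard zeros. This is the new $X$.

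5. **Restore.** Set $a(j,\rho)=(\rho E_j(X))^++r_j$. Here $r_j$ is the least nonnegative multiple of $\tau$ for which $a(j,\rho)\ge a'(j,\rho)$ holds for both signs $\rho$.

Items 4 and 5 serve only to keep the support small and the numbers short.

**Lemma 7.1** *Suppose $X$ is nonempty and confined, the accounts are nonnegative and satisfy (9), and the test does not end the phase. Then the step is well defined and has the following properties.*

1. *The new mixture is confined, and the new accounts are nonnegative and satisfy (9).*
2. *Loaded accounts remain loaded. In a short step, $a'_A=\theta\mathbf 1$.*
3. *The push does not increase the total of the accounts, and restoring increases it by at most $11k^2\tau$.*
4. *The mass does not increase, and it decreases by at most $3k\tau$.*

**Proof.** By the test, the loaded accounts belong to different coordinates. Suppose $(i,+1)$ is loaded but the corresponding move is impossible. Then $x_i=1$ on the whole support, and (5) gives $E_i(X)\le0$. By (9), the account $(i,-1)$ is loaded as well, contrary to the test. The case of $(i,-1)$ is symmetric.

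Thus all moves in $A$ are possible. Theorem 6.3 gives $y\ge0$, so Lemma 6.1 applies to $p$. With $\lambda=1/\max(1,\|y\|)$ we get
$$a'_A=a_A-Mp=(1-\lambda)a_A+\lambda\theta\mathbf 1\ge\theta\mathbf 1.$$
Accounts outside $A$ only receive deposits. Compression introduces no new points. Restoring reestablishes (9) and lowers no account. This proves Claims 1 and 2.

Rounding removes less than $\tau$ from each of at most $2k+1\le3k$ points, which proves Claim 4.

For Claim 3, the push does not increase the total because every $m^\mu$ has a positive sum. Let $d_j$ be the absolute change of $E_j$ caused by rounding. By (5), $\sum_jd_j\le3k^2\tau$. Write $a'(j,\rho)=(\rho E_j(X'))^++r'_j$, where $r'_j\ge0$ is the smaller of the two accounts. Then $r_j\le r'_j+d_j+\tau$. The two new accounts of coordinate $j$ therefore sum to
$$|E_j(X)|+2r_j\le|E_j(X')|+2r'_j+3d_j+2\tau.$$
Summing over $j$ bounds the increase by $9k^2\tau+2k\tau\le11k^2\tau$. □

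## 8 Monotonicity: Phases are Short

Within a phase no coordinate changes direction. A reversal would require a coordinate with both accounts loaded. At that moment the phase ends, and the two accounts cancel a definite amount of excess.

**Theorem 8.1 (Monotonicity)** *A phase makes at most $9k^3b$ steps.*

**Proof.** We first count short steps. Suppose no new account becomes loaded in a short step. Then after the push every account holds at most $\theta$. After restoring, the total is at most $2k\theta+11k^2\tau$. This is at most $3k\theta$, by (11) and $\theta>\delta/(4k)$, so the phase ends.

At the start of any step the total exceeds $3k\theta$, so the number of loaded accounts is between 1 and $k$. This number never decreases, and it increases after every short step that does not end the phase. Hence there are at most $k$ short steps.

Now consider full steps. In each of them $\sum p_\mu=1$, so some loaded account $\mu$ has $p_\mu\ge1/k$. Charge the step to $\mu$ and its current rear level.

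Once $\mu=(i,\sigma)$ is loaded it stays loaded, so the move $(i,-\sigma)$ is never made in this phase. Compression before rounding preserves the weight at each level. Indeed, coordinate $i$ takes at most two values on the support, and the mass and the first moment are preserved. Rounding only decreases weights. Together with Lemma 6.1, this shows that:

- the rear level for $\mu$ can only advance in direction $\sigma$;
- while it stays in place, each step multiplies the rear weight by at most $1-p_\mu$.

At the start of every step the rear weight lies between $\tau$ and 1. Since $(1-1/k)^{kb}<\tau$, at most $kb$ steps are charged to a given account and level. At most $k$ accounts are charged, each at no more than $8k$ levels. So there are at most $8k^3b$ full steps, and at most $8k^3b+k\le9k^3b$ steps in all. □

**Theorem 8.2 (Balancing)** *For every frame, unless the stopping rule fires, the procedure returns a balanced mixture. It makes $O(k^6\log^2n)$ evaluations and runs in time polynomial in $k$ and $\log n$.*

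**Proof.** By Lemma 7.1, Theorem 8.1, and (11), a phase with threshold $\theta$ loses mass at most $27k^4b\tau\le\theta/(3k)$. The thresholds form a geometric sequence with sum at most $k$. By induction over the steps, the mass stays at least $2/3$. In particular, the mixture is never empty.

We claim that $\|E(X)\|\le4k\theta$ whenever the threshold has just been set. Initially this follows from (5).

Suppose it holds at the start of a phase. The accounts then start with total at most $4k\theta$. During the phase their total grows by at most
$$9k^3b\cdot11k^2\tau\le\frac{\delta}{4k}<\theta.$$
There are two ways for the phase to end.

*Case 1 (both accounts of a coordinate are loaded).* By (9), $\|E(X)\|$ is at most the total minus $2\theta$, hence at most $(4k-1)\theta$.

*Case 2 (the total is at most $3k\theta$).* Then $\|E(X)\|\le3k\theta\le(4k-1)\theta$.

The bound $(4k-1)\theta$ equals $4k$ times the next threshold, which proves the claim. On termination $\|E(X)\|\le4k\theta\le\delta$, so $X$ is balanced.

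There are at most $\lceil4k\ln(k/\delta)\rceil=O(k\log n)$ phases. Each has $O(k^3\log n)$ steps, and each step evaluates at most $k(2k+1)$ points.

It remains to bound the lengths of numbers. Between steps, the mixture consists of at most $2k+1$ grid points, with weights that are multiples of $\tau$ in $(0,1]$. Each account equals $(\rho E_j(X))^+$ plus a multiple of $\tau$ of size $O(k)$. The threshold has polynomial length. Thus the state always has polynomial length, and each step performs polynomial time linear algebra on it. □

## 9 Balanced Cells Must Clash

A balanced mixture need not lie near a fixed point. It is useful because any two balanced mixtures constrain each other, even if they come from different frames.

Call the $n$ intervals $[(j-1)/n,\,j/n]$ *segments*. A side of a cell is *long* if it consists of at least two segments.

**Definition 9.1** Two cells $\prod I_i$ and $\prod I'_i$ *clash* if, for some $i$, the sides $I_i$ and $I'_i$ contain a common segment and at least one of them is long. □

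**Theorem 9.2** *If balanced mixtures $X$ and $X'$ are confined to cells $C$ and $C'$, then $C$ and $C'$ clash.*

**Proof.** Suppose they do not. In each coordinate, the two sides either have disjoint interiors or are the same single segment. In the first case, put $s_i=+1$ if $I_i$ lies to the right of $I'_i$, and $s_i=-1$ otherwise. In the second case, put $s_i=0$. For all $x\in C$ and $x'\in C'$,
$$s^T(x-x')\ge\|x-x'\|-k/n=\|x-x'\|-\delta.$$
By (6), points of the two supports satisfy
$$s^T\big(E(x)-E(x')\big)\le\|g(x)-g(x')\|-s^T(x-x')\le\delta-\gamma\|x-x'\|.\tag{12}$$

Normalize both mixtures to mass 1, and draw $x$ and $x'$ independently from them. The expectations of $E(x)$ and $E(x')$ have norm at most $2\delta$. The vector $s$ does not depend on the draw, so the left side of (12) has expectation at least $-4\delta$. Therefore
$$\mathbb E\,\|x-x'\|\le5\delta/\gamma.$$

Fix a point $x'$ in the support of $X'$ with $\mathbb E_x\|x-x'\|\le5\delta/\gamma$. By (6), $\|E(x)-E(x')\|\le2\|x-x'\|$. Using (4), we obtain
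$$\|E(x')\|\le2\delta+\frac{10\delta}{\gamma}\le\frac{12\delta}{\gamma}\le\frac\varepsilon2.$$
This contradicts (7). □

## 10 The Polynomial Algorithm

For each coordinate $i$, the algorithm keeps a *score* $u_i(j)$ for every segment $j=1,\dots,n$. Initially all scores equal 1. Write $U_i=\sum_ju_i(j)$. The following *round* is repeated until the stopping rule fires.

1. For each $i$ and each $t=1,\dots,4k-1$, find the first segment at which the cumulative score reaches $tU_i/(4k)$. Let $L_i$ consist of $0$, $1$, and both endpoints of each segment found. Then $|L_i|\le8k$.
2. Run the balancing procedure on this frame. Let $C=\prod I_i$ be a cell to which the result is confined.
3. For each $i$ such that $I_i$ is long, double the scores $u_i(j)$ of all segments in $I_i$.

**Lemma 10.1** *A round multiplies $\prod_iU_i$ by less than $2^{3/8}$.*

**Proof.** A long side contains none of the segments found in item 1, since both endpoints of those segments are levels. Suppose its total score exceeded $U_i/(4k)$. Then some number $tU_i/(4k)$ with $1\le t\le4k-1$ would lie strictly between the cumulative scores before and after the side. The segment found for this $t$ would belong to the side, a contradiction.

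Hence each $U_i$ grows by a factor of at most $1+1/(4k)$, and $(1+1/(4k))^k<\exp(1/4)<2^{3/8}$. □

We can now prove the main result.

**Theorem 10.2** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and an exact rational evaluation oracle for any map $f:[0,1]^k\to[0,1]^k$, returns either*

1. *a point $x$ with $\|f(x)-x\|_1\le\varepsilon$, or*
2. *two points $x,y$ with $\|f(x)-f(y)\|_1>\big(1+\frac{\varepsilon}{4k}\big)\|x-y\|_1$.*

*It makes $O(k^7\log^3(2k/\varepsilon))$ evaluations. Its running time is polynomial in $k$, $\log(1/\varepsilon)$, and the length of the oracle answers. In particular, it returns a point of the first kind whenever $f$ is $\ell_1$-nonexpansive.*

**Proof.** Suppose $T$ rounds are completed without the stopping rule firing, and let $C^1,\dots,C^T$ be their cells. Let $j^r_i$ be the leftmost segment of the $i$-th side of $C^r$. Say that round $r'$ *hits* round $r$ if, for some $i$, the $i$-th side of $C^{r'}$ is long and contains $j^r_i$.

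Of any two rounds, one hits the other. Indeed, by Theorem 9.2 their sides share a segment in some coordinate, and at least one of these sides is long. If both are long, then the one that starts no later than the other contains the other's leftmost segment. If one is a single segment, then the long side contains it.

There are $T(T-1)/2$ pairs of rounds, so some round $r$ is hit by at least $(T-1)/2$ others. Each of them, whether earlier or later than $r$, at least doubles the product $\prod_iu_i(j^r_i)$. Scores never decrease. By Lemma 10.1, the final scores satisfy
$$2^{(T-1)/2}\le\prod_iu_i(j^r_i)\le\prod_iU_i\le n^k\,2^{3T/8}.$$
Thus $T\le8k\log n+4$, and the stopping rule fires within $O(k\log n)$ rounds.

After $T$ rounds each score function is constant on each of at most $2T+1$ intervals, and its values are integers not exceeding $2^T$. With this representation, items 1 and 3 take polynomial time. Theorem 8.2 bounds the cost of item 2, and $\log n=O(\log(2k/\varepsilon))$. □

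**Remark.** If $f$ has Lipschitz constant $1-\kappa<1$, the returned point is within $\varepsilon/\kappa$ of the unique fixed point. So distance $\eta$ from the fixed point is reached in time polynomial in $k$, $\log(1/\eta)$, and $\log(1/\kappa)$. □

## 11 Inexact Oracles, Exact Solutions, Unknown Weights

**Corollary 11.1** *Let $f:[0,1]^k\to[0,1]^k$ be $\ell_1$-nonexpansive and given by an oracle that approximates $f(x)$ to any requested number of bits. Then a point with $\|f(x)-x\|\le\varepsilon$ can be found with $O(k^7\log^3(2k/\varepsilon))$ evaluations, in time polynomial in $k$ and $\log(1/\varepsilon)$.*

**Proof.** Take the parameters (4) for accuracy $\varepsilon/2$. Evaluate $f$ with $\ell_1$-error at most $\gamma/(2n)$, project the answer onto the cube, and reuse it if the point is queried again. Call these values $\tilde f(x)$.

Distinct grid points are at least $1/n$ apart, so $\|\tilde f(x)-\tilde f(y)\|\le(1+\gamma)\|x-y\|$. Theorem 10.2 therefore returns $x$ with $\|\tilde f(x)-x\|\le\varepsilon/2$. Hence $\|f(x)-x\|\le\varepsilon$. □

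A *piecewise linear circuit* is built from inputs, rational constants, addition, multiplication by rational constants, $\max$, and $\min$.

**Corollary 11.2** *If a piecewise linear circuit computes an $\ell_1$-nonexpansive self-map $f$ of the cube, then an exact rational fixed point can be found in time polynomial in the bit size $S$ of the circuit.*

**Proof.** We use the standard rounding argument. Selecting an argument at each $\max$ and $\min$ gate determines a polytope in the cube, on which this selection is valid and $f$ is affine. All coefficients have length polynomial in $S$.

The minimum of $\|f(x)-x\|$ over such a nonempty polytope is the value of a linear program. It is therefore either zero or greater than $2^{-Q(S)}$, for a fixed polynomial $Q$. Apply Theorem 10.2 with $\varepsilon=2^{-Q(S)}$, and take a selection valid at the returned point. Its linear program has value zero, and solving it gives a fixed point. □

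The second outcome of Theorem 10.2 allows the norm to be learned along the way. Results for other unknown norms appear in [9].

**Corollary 11.3** *Let $f:[0,1]^k\to[0,1]^k$ be given by an exact rational oracle. Suppose it is nonexpansive in the norm $\sum_iw_i|x_i|$ for an unknown $w\in[1,2^B]^k$, where $B$ is known. Then a point with $\|f(x)-x\|\le\varepsilon$ can be found in time polynomial in $k$, $B$, and $\log(1/\varepsilon)$.*

**Proof.** Let $W=2^{B+1}$. For a rational guess $v\in[1,W]^k$, define
$$V=\operatorname{diag}(v)/W,\qquad\pi(y)=\min(\mathbf 1,V^{-1}y),\qquad f_v(y)=Vf(\pi(y)).$$
Apply Theorem 10.2 to $f_v$ with accuracy $\varepsilon/W$, and put $\gamma'=\varepsilon/(4kW)$. Note that $V\pi(y)$ is the coordinatewise projection of $y$ onto the box $V[0,1]^k$, which contains all values of $f_v$.

*Case 1 (an approximate fixed point $y$ is returned).* For $x=\pi(y)$ we have $\|V(f(x)-x)\|\le\|f_v(y)-y\|\le\varepsilon/W$. Hence $\|f(x)-x\|\le\varepsilon$.

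*Case 2 (a pair $y,y'$ is returned).* For $x=\pi(y)$ and $x'=\pi(y')$ we have $\|V(x-x')\|\le\|y-y'\|$. Therefore
$$\sum_iv_i\big(|f_i(x)-f_i(x')|-(1+\gamma')|x_i-x'_i|\big)>0.$$
The left side is a linear function of $v$, and it is nonpositive throughout the box $K=\prod_i[w_i,(1+\gamma')w_i]$. So we have a hyperplane separating $v$ from $K$.

The box $K$ lies in $[1,W]^k$ and has volume at least $(\gamma')^k$. Choose the guesses by the central-cut ellipsoid method [12, Theorem 3.2.1], separating guesses outside $[1,W]^k$ directly. If it always receives a separating hyperplane, this method encloses $K$, in polynomial time, in an ellipsoid of volume less than $(\gamma')^k$. That is impossible, so Case 1 occurs first. □

## 12 Application: Complementarity, Flows, and Market Clearing

We return to the problems of Sections 2 and 3.

**Theorem 12.1** *Let $F:\mathbb R^k_+\to\mathbb R^k$ be column-discounted. Suppose we are given a rational margin $\alpha>0$, a rational slope bound $\Lambda$, and a rational $C>\|F(0)\|$.*

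1. *If $F$ is given by an oracle of arbitrary precision, the unique solution of (1) can be approximated within $\eta$ in time polynomial in $k$, $\log(1/\eta)$, and the bit lengths of $\alpha,\Lambda,C$.*
2. *If $F$ is given by a piecewise linear circuit, the solution can be computed exactly in polynomial time.*

**Proof.** Let $\varphi$ be as in Theorem 4.1, and let $R=C/\alpha$. The map $f(x)=\min(\mathbf 1,\varphi(Rx)/R)$ sends the cube into itself and has Lipschitz constant $1-\alpha/\Lambda$. Since $\|z^*\|\le R$, its unique fixed point is $z^*/R$.

If $\|f(x)-x\|\le\varepsilon$, then $\|Rx-z^*\|\le R\Lambda\varepsilon/\alpha$. Claim 1 now follows from Corollary 11.1, and Claim 2 from Corollary 11.2. □

Clearing denominators and applying Proposition 3.2 gives the following.

**Corollary 12.2** *A rational GLCP whose active representatives have positive diagonals and are strictly column diagonally dominant has a unique solution, computable in polynomial time.* □

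**Flows.** Suppose $f$ maps the cube into itself, preserves the coordinatewise order, and creates no flow, in the sense that
$$\sum_i\big(f_i(y)-f_i(x)\big)\le\sum_i(y_i-x_i)\quad\text{whenever }x\le y.$$
Changing one coordinate at a time shows that $f$ is $\ell_1$-nonexpansive, an observation going back to Crandall and Tartar [8]. Corollary 11.1 thus gives approximate steady states of all such systems in polynomial time. The flow passed on by a node may depend on the loads of many nodes at once.

Haslebacher [13] reduces ARRIVAL in polynomial time to approximating a fixed point of an $\ell_1$-contraction of the cube to polynomially many bits. Theorem 10.2 therefore also gives a proof that ARRIVAL is in P, the result claimed by Fan and Kim (see [20]).

**Market Clearing.** Let $Z(x)$ be the excess demand for $k$ goods at prices $x\in[0,1]^k$. Suppose that raising the price of good $i$ by $h$

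1. does not decrease $Z_j$ for any $j\ne i$;
2. does not increase $\sum_jZ_j$;
3. decreases $Z_i$ by at most $\Lambda h$, for a known integer $\Lambda\ge1$.

Then $-Z$ satisfies (3) with $\alpha=0$, so $x\mapsto\Pi(x+Z(x)/\Lambda)$ is nonexpansive by Theorem 4.1. Given an oracle for $Z$, Corollary 11.1 finds prices such that, for each $i$,
$$Z_i(x)\le\Lambda\varepsilon\ \text{ unless }x_i\ge1-\varepsilon,\qquad Z_i(x)\ge-\Lambda\varepsilon\ \text{ unless }x_i\le\varepsilon.$$
The time is polynomial in $k$, $\log\Lambda$, and $\log(1/\varepsilon)$. The demand need not be derived from a convex potential.

## 13 Conclusions

Approximate fixed points of $\ell_1$-nonexpansive self-maps of the cube can be computed in deterministic polynomial time from an evaluation oracle. This places $\ell_1$ beside the Euclidean and maximum norms. It also makes column-discounted complementarity problems tractable, including some GLCPs outside the P-matrix class.

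The proof uses two features of the $\ell_1$-norm. Nonexpansiveness is visible one coordinate at a time, which gives the K-matrices of Section 6. The norm is linear on each orthant, which gives the single vector $s$ of Section 9.

We have not tried to optimize the exponent. Two questions remain open here. The first is whether the method extends to convex domains other than boxes, where moves along single coordinates may be unavailable. The second is whether balanced mixtures can be found under weaker conditions than column dominance. Our results do not settle the general P-matrix GLCP.

## References

[1] R. K. Ahuja and J. B. Orlin. A fast and simple algorithm for the maximum flow problem. *Operations Research*, 37:748–759, 1989.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

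[3] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7:263–268, 1970.

[4] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *56th ACM STOC*, 2024.

[5] X. Chen, Y. Li, and M. Yannakakis. Quadratic speedup for computing contraction fixed points. arXiv:2602.10296, 2026.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[7] R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 8:79–90, 1970.

[8] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78:385–390, 1980.

[9] C. Daskalakis, G. Farina, and B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

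[10] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 114:1–35, 2020.

[11] A. Feodorov and S. Haslebacher. Faster approximate fixed points of $\ell_\infty$-contractions. arXiv:2604.01006, 2026.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

[13] S. Haslebacher. ARRIVAL: Recursive framework & $\ell_1$-contraction. In *52nd ICALP*, 2025.

[14] S. Haslebacher, J. Lill, P. Schnider, and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. In *66th IEEE FOCS*, 2025.

[15] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[16] K. Sikorski, C. W. Tsay, and H. Woźniakowski. An ellipsoid algorithm for the computation of fixed points. *Journal of Complexity*, 9:181–200, 1993.

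[17] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[18] O. Svensson and S. Vorobyov. A subexponential algorithm for a subclass of P-matrix generalized linear complementarity problems. DIMACS Technical Report 2005-20, June 2005.

[19] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In *NeurIPS*, 2024.

[20] Reducing ARRIVAL to P-Lin-Bellman and P-LCP. Preprint, arXiv:2612.20560, 2026.
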